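\documentclass[10pt]{amsart}

\usepackage{enumerate,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{main_result}{Theorem \ref{main}}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newcommand{\mainstatement}{%
Suppose an admissible reservoir of length $N$ is driven by independent symbols with law $p$ on a finite alphabet $A$. Put $\Lambda=\max\{H,\chi\}$ and let $0<\eps<\Lambda$. There are $C,c>0$, independent of $N$, such that the following hold for $n\geq1$, $t_0\geq CnN$ and $t=t_0+nN$.
\begin{enumerate}[(a)]
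\item There is a set $\mathcal U\subset A^{nN}$ such that, with probability at least $1-CN2^{-cn}$, the actual continuation $u$ lies in $\mathcal U$ and
\[
|x^{(u)}(t)-x^{(v)}(t)|\geq 2^{-(\Lambda+\eps)n}\qquad\text{for all }v\in\mathcal U\setminus\{u\}.
\]
If $p$ is uniform and $H>\chi$, one can take $\mathcal U=A^{nN}$.
\item If $\Lambda+\eps$ is replaced by $\Lambda-\eps$, then for every choice of $\mathcal U$ the event in \textup{(a)} has probability at most $CN2^{-cn}$.
\end{enumerate}}

\begin{document}

\title[Optimal separation by a single node with delay line]{Optimal Separation of Random Digital Inputs by a Single Nonlinear Node with Delay Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the exponential rate at which a single-node delay reservoir separates independent, identically distributed symbols from a finite alphabet. The node is either $\tanh$, with any feedback gain in $(0,1)$ and any positive input gain, or a bounded analytic function with a critical point, such as $\sin$, operated on a contracting monotone branch. After a sufficiently long common random history, a typical input lasting $n$ round trips produces a state at distance $2^{-n\max\{H,\chi\}+o(n)}$ from that of its nearest typical competitor. Here $H$ is the entropy of the input and $\chi$ is the contraction rate of the node. When $H\geq\chi$, rounded snapshots of the state therefore compress the input at the Shannon limit. There are no exceptional gains, although there are for a linear node.
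\end{abstract}

\maketitle

\section{Introduction}

A reservoir computer can classify two inputs differently only if they lead to states that its readout can tell apart. This separation property has been a basic requirement since \cite{maass}. For the reservoir made of one nonlinear node and a delay line \cite{appeltant,paquot}, DiMarco \cite{dimarco} bounded the distance between outputs from above, and closed by pointing to the difficulty of bounding the distance between states from below. Separation has also been studied for an approximate reservoir model \cite{gho} and in a control-theoretic framework \cite{clabaut}.

For real-valued inputs there is no general lower bound, even if the node is injective (Subsection \ref{examples}). We therefore take inputs from a finite alphabet, and ask how precisely the state must be measured in order to tell them apart.

There are two evident limits. During $n$ round trips of the delay line, each of its $N$ positions receives $Hn$ bits, where $H$ is the entropy of one symbol. During the same time the trace of the earliest symbol shrinks to about $2^{-\chi n}$, where $\chi$ is the mean contraction rate of the node. So at least $n\max\{H,\chi\}$ binary places are needed. We show that, to first order, this many are enough.

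The result applies to the reservoirs that we call \textit{admissible} (Definition \ref{admissible}). They include $f=\tanh$ with every feedback gain $\alpha\in(0,1)$, every input gain $\beta>0$ and every alphabet $A$. They also include $f=\sin$ when $\alpha\in(0,1)$ and $\alpha+\beta\max_{a\in A}|a|<\pi/2$. In the statement, the reservoir runs on a random history until time $t_0$, and $x^{(v)}(t)$ is the state reached if that history is continued by the word $v$. Distances are taken in the maximum norm.

\begin{main_result}
\mainstatement
\end{main_result}

For example, suppose fair bits $\pm1$ drive a $\tanh$ node and $\beta^2<(1-\alpha^2)\ln(2\alpha)$. Then, with high probability, the nearest of all $2^{nN}-1$ competing states is at distance $2^{-n+o(n)}$, just as if the states formed a grid in the cube. Whenever $H\geq\chi$, rounding the state of an admissible reservoir once every $n$ round trips gives a code for the input whose rate is arbitrarily close to $H$ (Corollary \ref{shannon}).

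The closest earlier work concerns iterated function systems. For a linear node and fair bits, the states are the atoms of a finite Bernoulli convolution. Optimal spacing is then known for special algebraic gains \cite{garsia}, and spacing estimates for almost every gain in a range follow from transversality \cite{bs}. At other gains the states collide. For analytic maps, Rapaport \cite{rapaport} extended Hochman's theorem \cite{hochman} and computed the dimension of the stationary measure, assuming that compositions are exponentially separated in the supremum norm. B\'ar\'any, Kolossv\'ary and Troscheit \cite{bkt} gave a criterion for such separation, at an unspecified rate; see also \cite{kaenmaki}, and \cite{kk} for the recent progress on linear maps. We use both \cite{rapaport} and the criterion of \cite{bkt}. Once the criterion has been verified, the case $H\leq\chi$ follows fairly directly. However, dimension describes the states only down to the scale $2^{-\chi n}$. When $H>\chi$, a typical interval of that length still holds about $2^{(H-\chi)n}$ of them. Our main task is to show that they remain evenly spread at all smaller scales, until each one is alone.

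Section \ref{preliminaries} verifies the criterion for every admissible reservoir and collects its consequences. Section \ref{crowding_section} proves the even spreading. Its analytic tool is a restricted projection estimate in the manner of Gan, Guo and Wang \cite{ggw}, which rests on decoupling \cite{bdg}. The general idea of gaining dimension in steps, by alternating such an estimate with the dynamics, is familiar from homogeneous dynamics \cite{lm}. Section \ref{separation_section} proves Theorem \ref{main} and applies it to rounded states and to outputs.

\section{Preliminaries}\label{preliminaries}

\subsection{Notation and definitions}

Let $A\subset\R$ be finite with $|A|\geq2$, and let $p=(p_a)_{a\in A}$ be a probability vector with positive entries. Put $I=[-1,1]$. We write $\log$ for the logarithm to base $2$, $B(y,\rho)$ for $[y-\rho,y+\rho]$, and $\mathcal D_s$ for the partition of $\R$ into half-open dyadic intervals of length $2^{-s}$. The model is that of \cite{dimarco}.

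\begin{definition}\label{admissible}
The \textit{reservoir} of length $N$, nonlinearity $f$, feedback gain $\alpha\in(0,1)$ and input gain $\beta>0$ has state $x(t)=(x_1(t),\dots,x_N(t))$, where $x(0)=0$ and
\[
x_1(t)=f(\alpha x_N(t-1)+\beta u(t)),\qquad x_{i+1}(t)=x_i(t-1).
\]
It is \textit{admissible} for inputs $u(t)\in A$ if one of the following holds.
\begin{enumerate}[(i)]
\item $f=\tanh$.
\item $f:\R\to I$ is real analytic, $f'$ has a real zero, and $0<\alpha|f'|<1$ on the operating interval $[\beta\min A-\alpha,\ \beta\max A+\alpha]$.
\end{enumerate}
\end{definition}

A bias can be included by shifting $A$. Until Subsection \ref{examples} the reservoir is admissible, and the symbols $u(t)$ are independent with law $p$.

Put $\phi_a(x)=f(\alpha x+\beta a)$. These maps send $\R$ into $I$ and satisfy $0<|\phi_a'|<1$ on $I$. They have no common fixed point, because $f$ is injective on the operating interval. For a word $u=u_1\cdots u_n$ write
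\[
\phi_u=\phi_{u_n}\circ\dots\circ\phi_{u_1},\qquad p_u=p_{u_1}\cdots p_{u_n},\qquad r_u=|\phi_u'(0)|.
\]
Thus the first letter acts first. Since $x_1(t)=\phi_{u(t)}(x_1(t-N))$, with $x_1(t)=0$ for $t\leq0$, we have
\begin{equation}\label{lanes}
x_i(t_0+nN)=\phi_{u[i]}(x_i(t_0)),\qquad u[i]=\big(u(t_0+jN-i+1)\big)_{j=1}^n.
\end{equation}
So the reservoir consists of $N$ \textit{lanes}, which share out the input among them.

Let $\mu$ be the stationary law of a lane, that is, the unique probability measure on $I$ with $\mu=\sum_ap_a\,\phi_a\mu$. Define
\[
H=-\sum_ap_a\log p_a,\qquad \chi=-\sum_ap_a\int\log|\phi_a'|\,d\mu.
\]

\begin{center}
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\ \hline\hline
$\phi_u$ & effect of the word $u$ on one lane\\ \hline
$p_u,\ r_u$ & probability and contraction ratio of $u$\\ \hline
$\kappa_u$ & the curvature $\phi_u''/\phi_u'$\\ \hline
$\nu_{n,x}$ & law of $\phi_u(x)$ for a random $u\in A^n$\\ \hline
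$\Lambda,\ D$ & $\max\{H,\chi\}$ and $\min\{1,H/\chi\}$\\ \hline
\end{tabular}
\end{center}

Positive constants $C,c$ may change from line to line, and $\asymp$ denotes equality up to such constants. They may depend on $f,\alpha,\beta,A,p$ and on fixed parameters such as $\eps$ and $\eta$. They do not depend on $N$, on words or their lengths, or on the integer $s\geq1$ that sets the scale $2^{-s}$. A quantity is \textit{negligible} if it is at most $C2^{-cs}$. In proving that a bounded quantity is negligible, we assume without comment that $s$ is large.

On a small complex $\rho_0$-neighborhood $\Omega$ of $I$, the maps $\phi_a$ are holomorphic, the $\kappa_a$ are bounded, and $0<\lambda_0\leq|\phi_a'|\leq\lambda_1<1$. In particular $\phi_a(\Omega)\subset\Omega$. The chain rule gives
\begin{equation}\label{cocycle}
\kappa_{uv}=\kappa_u+(\kappa_v\circ\phi_u)\,\phi_u'.
\end{equation}
Hence the $\kappa_u$ are uniformly bounded on $\Omega$, and two of them differ by at most $C\lambda_1^j$ if their words share the first $j$ letters. This defines $\kappa_\omega$ for infinite words $\omega=\omega_1\omega_2\cdots$, and \eqref{cocycle} holds for infinite $v$. It also gives bounded distortion: $|\phi_u'|\asymp r_u$ on $\Omega$, and $r_{uv}\asymp r_ur_v$.

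\begin{fact}\label{typical}
Fix $\eta>0$ and let $0\leq n\leq s/\chi$. Outside a set of negligible probability, the words $u\in A^n$ satisfy
\begin{equation}\label{R1}
|\log p_u+Hn|\leq\eta s,\qquad|\log r_u+\chi n|\leq\eta s.
\end{equation}
\end{fact}
\begin{proof}
The means of $\log p_u$ and $\log r_u$ are $-Hn$ and $-\chi n+O(1)$, by stationarity of $\mu$ and bounded distortion. Changing one letter changes each by $O(1)$. Apply the bounded differences inequality.
\end{proof}

\subsection{Curvature and the first letter}

The conclusion of the next lemma is the strong separation condition for the dual system of \cite{bkt}. We obtain it for all admissible gains by looking outside the interval in which the reservoir operates.

\begin{lemma}\label{dual}
If $a\neq a'$, then $\kappa_{a\omega}\not\equiv\kappa_{a'\omega'}$ on $I$ for all infinite words $\omega,\omega'$.
\end{lemma}
\begin{proof}
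Since $\phi_a(\R)\subset I$, the formula $\kappa_{a\omega}=\kappa_a+(\kappa_\omega\circ\phi_a)\phi_a'$ continues $\kappa_{a\omega}$ meromorphically to a neighborhood of $\R$. Its real poles are exactly the zeros of $\phi_a'$. Suppose $\kappa_{a\omega}\equiv\kappa_{a'\omega'}$.

In case (ii), comparing poles shows that the nonempty set of real zeros of $f'$ is invariant under translation by $\beta(a-a')$. It must then meet the operating interval, which is a contradiction.

In case (i), $\kappa_a(x)=-2\alpha\tanh(\alpha x+\beta a)$, and $\phi_a'(x)\to0$ as $|x|\to\infty$. So the curvature of every infinite word is real analytic on $\R$ and tends to $\mp2\alpha$ at $\pm\infty$. The addition formula gives $\phi_{a'}=R\circ\phi_a$, where $R(y)=(y+\theta)/(1+\theta y)$ and $\theta=\tanh(\beta(a'-a))\neq0$. By the chain rule, our assumption becomes
\[
\kappa_\omega(y)=-\frac{2\theta}{1+\theta y}+\frac{1-\theta^2}{(1+\theta y)^2}\,\kappa_{\omega'}(R(y)),\qquad y\in\phi_a(I).
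\]
This identity persists on the half-line $1+\theta y>0$. As $y\to-1/\theta$ we have $|R(y)|\to\infty$, so $|\kappa_{\omega'}(R(y))|\to2\alpha$. The right side is then unbounded, while the left side is bounded.
\end{proof}

The following is a local form of the compactness argument behind \cite[Theorem 1.5]{bkt}.

\begin{lemma}\label{remez}
There is an integer $k\geq1$ with the following property. Let $u,v$ have equal length and different first letters, put $\Delta=\phi_u-\phi_v$, and let $J\subset I$ be an interval. Then
\begin{enumerate}[(a)]
\item $\sup_J|\Delta|\geq c\,r_u|J|^k$;
\item for $\theta>0$, the set $\{x\in J:|\Delta(x)|\leq\theta\sup_J|\Delta|\}$ is covered by $k$ intervals of length $C\theta^{1/k}|J|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $M=|\Delta(0)|+r_u+r_v$. The functions $\Delta/M$ are uniformly bounded on $\Omega$, so their closure $\mathcal F$ under locally uniform convergence is compact.

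We claim that $0\notin\mathcal F$. No $\Delta$ vanishes identically, since that would give $\kappa_{u\omega}=\kappa_{v\omega}$. Suppose that $\Delta/M\to0$ along pairs whose length tends to infinity. Along a subsequence, $u\to\omega$, $v\to\omega'$, $\phi_u'(0)/M\to a_1$ and $\phi_v'(0)/M\to a_2$, where $\omega_1\neq\omega_1'$ and $|a_1|+|a_2|=1$. From $\Delta'/M\to0$ we get
\[
a_1\exp\int_0^x\kappa_\omega=a_2\exp\int_0^x\kappa_{\omega'}\qquad(x\in I).
\]
Thus $\kappa_\omega=\kappa_{\omega'}$, contrary to Lemma \ref{dual}.

Each $g\in\mathcal F$ therefore has no zero on the boundary of some closed neighborhood of $I$ in $\Omega$. By Rouch\'e's theorem, all functions close to $g$ have the same number of zeros inside it, and these stay away from the boundary. After division by the monic polynomial with those zeros, they are bounded above and below in modulus on the boundary, and hence on $I$. By compactness there is $k$ such that
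\[
|\Delta(x)|\asymp M\prod_{i=1}^l|x-z_i|\qquad(x\in I)
\]
for some $l\leq k$ and $z_i\in\mathbb C$ depending on $\Delta$.

Some point of $J$ is at distance at least $|J|/(2k+2)$ from every $z_i$, which gives (a). If $x$ belongs to the set in (b), then
\[
\prod_{i=1}^l\frac{|x-z_i|}{|x-z_i|+|J|}\leq C\theta.
\]
When $(C\theta)^{1/k}\leq1/2$, this forces $|x-z_i|\leq2(C\theta)^{1/k}|J|$ for some $i$. Otherwise (b) is trivial.
\end{proof}

\begin{corollary}\label{prefix}
If $u,v\in A^n$ differ within their first $m$ letters, then
\[
\sup_J|\phi_u-\phi_v|\geq c\,r_u\lambda_0^{km}|J|^k\qquad\text{for every interval }J\subset I.
\]
\end{corollary}
\begin{proof}
Remove the longest common initial word $z$, and apply Lemma \ref{remez}(a) on $\phi_z(J)$. This interval has length at least $\lambda_0^m|J|$, and the rest of $u$ has contraction ratio at least $cr_u$.
\end{proof}

\subsection{Regular words}

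Rapaport's theorem \cite[Theorem 1.2]{rapaport} concerns finitely many real analytic self-maps of a compact interval, with $0<|\phi_a'|<1$ and no common fixed point. It states that if $\sup_I|\phi_u-\phi_v|\geq c^n$ for all distinct $u,v\in A^n$, for some $c>0$ and infinitely many $n$, then $\dim\mu=D$. Corollary \ref{prefix} supplies the hypothesis. Since $\mu$ is exact dimensional \cite{fenghu}, it follows that
\begin{equation}\label{dimension}
-\sum_{J\in\mathcal D_m}\mu(J)\log\mu(J)=Dm+o(m).
\end{equation}
We need this with a small exceptional set. The submultiplicativity argument below is due to Peres and Solomyak \cite{ps}; compare \cite{ss} for its use with exponents near $1$.

\begin{lemma}\label{deviation}
Fix $0<\eta<D$. For all $\rho>0$ and $T\geq1$,
\[
\mu\{y:\mu(B(y,\rho))>T\rho^{D-\eta}\}\leq CT^{-c}.
\]
\end{lemma}
\begin{proof}
For $0<\tau\leq1$ put $S(j)=\sum_{J\in\mathcal D_j}\mu(J)^{1+\tau}$. A ball of radius $2^{2-j}$ lies in the nine intervals of $\mathcal D_j$ nearest its center. So H\"older's inequality gives
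\begin{equation}\label{balls}
\int\mu(B(y,2^{2-j}))^\tau\,d\mu(y)\leq9^\tau S(j).
\end{equation}
By iterating the equation for $\mu$, write $\mu=\sum_{u\in\mathcal W}p_u\,\phi_u\mu$ with $c2^{-j}\leq|\phi_u(I)|\leq2^{-j}$ for $u\in\mathcal W$. For $J\in\mathcal D_{j+m}$, let $P_J$ be the sum of $p_u$ over those $u\in\mathcal W$ for which $\phi_u(I)$ meets $J$. Then $P_J\leq\mu(B(y,2^{2-j}))$ for every point $y$ of every such $\phi_u(I)$. By Jensen's inequality,
\begin{align*}
\mu(J)^{1+\tau}&\leq P_J^\tau\sum_{u\in\mathcal W}p_u\,\mu(\phi_u^{-1}J)^{1+\tau}\\
&\leq\sum_{u\in\mathcal W}p_u\,\mu(\phi_u^{-1}J)^{1+\tau}\int\mu(B(y,2^{2-j}))^\tau\,d(\phi_u\mu)(y).
\end{align*}
For fixed $u$, the sets $I\cap\phi_u^{-1}J$ are disjoint intervals, each meeting boundedly many members of $\mathcal D_m$. Hence $\sum_J\mu(\phi_u^{-1}J)^{1+\tau}\leq C^\tau S(m)$. With \eqref{balls} we obtain $S(j+m)\leq C_1^\tau S(j)S(m)$, where $C_1$ does not depend on $\tau$.

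As $\tau\to0$, the number $-\tau^{-1}\log S(m)$ tends to the left side of \eqref{dimension}. Choose $m$ large and then $\tau$ small, so that $C_1^\tau S(m)\leq2^{-\tau(D-\eta)m}$. Then $S(j)\leq C2^{-\tau(D-\eta)j}$ for all $j\geq0$. Markov's inequality and \eqref{balls} prove the lemma for $\rho\leq1$. For $\rho>1$ the set is empty.
\end{proof}

\begin{lemma}\label{regular}
Fix $\eta>0$. For $0\leq n\leq s/\chi$ there is a set $\mathcal R(n,s,\eta)\subset A^n$ of \emph{regular words}, whose complement has negligible probability, such that its members satisfy \eqref{R1} and
\begin{equation}\label{R2}
\sum\{p_u:u\in\mathcal R(n,s,\eta),\ \phi_u(I)\cap J\neq\emptyset\}\leq2^{-D\chi n+\eta s}
\end{equation}
for every interval $J$ of length at most $2^{-\chi n}$.
\end{lemma}
\begin{proof}
Let $\eta'=\min\{\eta,D\}/4$. Keep the words that satisfy \eqref{R1} with $\eta'$. For them, $|\phi_u(I)|$ and $|J|$ are at most $\rho=C2^{-\chi n+\eta's}$. Next discard $u$ if $\phi_u(I)$ is contained in
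\[
\{y:\mu(B(y,3\rho))>2^{\eta's}(3\rho)^{D-\eta'}\}.
\]
These words have total probability at most the $\mu$-measure of this set, which is negligible by Lemma \ref{deviation}. If the sum in \eqref{R2} is nonempty, one of the intervals $\phi_u(I)$ in it has a point $y$ outside the set, and all of them lie in $B(y,3\rho)$. The sum is then at most $\mu(B(y,3\rho))\leq C2^{-D\chi n+3\eta's}$. This proves \eqref{R2} for large $s$. For bounded $s$, take the empty set.
\end{proof}

In particular, when $H>\chi$ a lane is unlikely to visit a given set of small Lebesgue measure.

\begin{corollary}\label{transfer}
Suppose $H>\chi$ and $0\leq m\leq s/\chi$. If $g:I\to[0,1]$ has negligible integral, then so does $x\mapsto\sum_{u\in A^m}p_u\,g(\phi_u(x))$.
\end{corollary}
\begin{proof}
Say $\int_Ig\leq C2^{-c_0s}$, and take $\eta=c_0/4$. Since $D=1$, the words of $\mathcal R=\mathcal R(m,s,\eta)$ contribute at most
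\[
C\int_Ig(y)\sum_{u\in\mathcal R}p_ur_u^{-1}\mathbf 1_{\phi_u(I)}(y)\,dy\leq C2^{2\eta s}\int_Ig.
\]
The other words have negligible probability.
\end{proof}

\section{An upper bound on the crowding of states}\label{crowding_section}

\subsection{Averages along curves}

We use the decoupling theorem of Bourgain, Demeter and Guth \cite{bdg} in its standard $\ell^q$ form, which follows from the $\ell^2$ form by H\"older's inequality. (The case $d=2$ is from \cite{bd}, and $d=1$ is elementary.) Let $d\geq1$ and $q\geq d(d+1)$. Suppose $F_1,\dots,F_L\in L^q(\R^d)$, and $\widehat{F_i}$ is supported within distance $C_0L^{-d}$ of the arc $\{(t,t^2,\dots,t^d):(i-1)/L\leq t\leq i/L\}$. Then for every $\eta>0$,
\begin{equation}\label{decoupling}
\Big\|\sum_iF_i\Big\|_q^q\leq C(d,q,C_0,\eta)\,L^{q-1-d(d+1)/2+\eta}\sum_i\|F_i\|_q^q.
\end{equation}

The next two statements are a single-frequency version of the projection estimate of \cite{ggw}, proved with the iteration of Pramanik and Seeger \cite{pramanik}. We include proofs because we need this exact form. For $\mathbf b\in\R^{d+1}$ write $P_{\mathbf b}(x)=b_0+b_1x+\dots+b_dx^d$.

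\begin{lemma}\label{averaging}
Fix $d\geq0$, $q\geq\max\{2,d(d+1)\}$ and $\eta>0$. Let $K\geq1$, and let $h\in L^q([0,1]\times\R)$ be bounded. Suppose each $h(x,\cdot)$ is continuous, with Fourier support in $K/2\leq|\xi|\leq2K$. Then for every unit cube $Q\subset\R^{d+1}$,
\[
\int_Q\Big|\int_0^1h(x,P_{\mathbf b}(x))\,dx\Big|^qd\mathbf b\leq CK^{-d+\eta}\|h\|_q^q.
\]
\end{lemma}
\begin{proof}
For $d=0$ this is Jensen's inequality. Let $d\geq1$ and assume the result for $d-1$. Replacing $h(x,y)$ by $h(x,y+P(x))$ for a polynomial $P$, we may take $Q=[0,1]^{d+1}$. Fix a large integer $j$, and put $L=\lceil K^{1/(dj)}\rceil$ and $M=L^j$, so that $M^d\asymp K$.

A smooth partition of unity in $\xi$ splits $h$ into $O(L^d)$ pieces of norm $O(\|h\|_q)$. Each has frequencies satisfying $|\xi/\xi_0-1|\leq L^{-d}$ for some $|\xi_0|\asymp K$. At the cost of a factor $CL^{dq}$, assume that $h$ is one such piece. Take a Schwartz function $W$ with compactly supported Fourier transform and $|W|\geq1$ on $Q$. For an interval $J\subset[0,1]$ put
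\[
F_J(\mathbf b)=W(\mathbf b)\int_Jh(x,P_{\mathbf b}(x))\,dx.
\]

Let $J=[x_0,x_0+\ell]$ with $\ell\in\{1,L^{-1},\dots,L^{1-j}\}$, and cut it into $L$ equal intervals $J_i$. Use the linear coordinates $\mathbf b'$ defined by $P_{\mathbf b'}(t)=P_{\mathbf b}(x_0+\ell t)$. In these coordinates the frequencies of $W$ have size at most $C\ell^{-d}\leq CKL^{-d}$. So the frequencies of $F_{J_i}$ lie within $CKL^{-d}$ of
\[
\{\xi_0(1,t,\dots,t^d):(i-1)/L\leq t\leq i/L\}.
\]
Freeze $b_0'$, dilate the other variables by $\xi_0$, apply \eqref{decoupling}, and integrate in $b_0'$. Doing this at each of the $j$ levels gives
\begin{equation}\label{iterated}
\|F_{[0,1]}\|_q^q\leq CM^{q-1-d(d+1)/2+\eta}\sum_{|J|=1/M}\|F_J\|_q^q.
\end{equation}

Now let $J=[x_0,x_0+1/M]$ and write $P_{\mathbf b}(x)=\sum_ie_i(x-x_0)^i$. The map $\mathbf b\mapsto\mathbf e$ has determinant $1$, and it and its inverse have bounded norm. Freeze $e_d$, and put
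\[
\mathbf e'=(e_iM^{-i})_{0\leq i<d},\qquad\tilde h(t,y)=h\big(x_0+t/M,\ y+e_d(t/M)^d\big).
\]
The integral over $J$ equals $M^{-1}\int_0^1\tilde h(t,P_{\mathbf e'}(t))\,dt$, and $\|\tilde h\|_q^q=M\|h\|^q_{L^q(J\times\R)}$. As $\mathbf e$ ranges over a unit cube, $\mathbf e'$ stays in a unit cube, and $de_0\cdots de_{d-1}=M^{d(d-1)/2}d\mathbf e'$. The induction hypothesis and the rapid decay of $W$ give
\[
\|F_J\|_q^q\leq CM^{1-q+d(d-1)/2}K^{-(d-1)+\eta}\|h\|^q_{L^q(J\times\R)}.
\]
Insert this in \eqref{iterated}. The total factor is $CL^{dq}M^{-d+\eta}K^{-(d-1)+\eta}\leq CK^{-d+2\eta+q/j}$. Since $\eta$ and $j$ are arbitrary, the lemma follows.
\end{proof}

Fix a real, even Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\varphi_s(y)=2^s\varphi(2^sy)$ and $\psi_s=\varphi_s-\varphi_{s-1}$. The next proposition passes from the spread of the maps $\phi_u$, viewed as functions, to the spread of their values.

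\begin{proposition}\label{projection}
Fix $\eta>0$. Let $J\subset I$ be an interval of length $2^{-\lceil\eta s\rceil}$, let $\mathcal V\subset A^n$, and let $T>0$. Suppose that for every $u\in\mathcal V$,
\begin{equation}\label{spread}
\sum\Big\{p_v:v\in\mathcal V,\ \sup_J|\phi_u-\phi_v|\leq2^{-s}\Big\}\leq T2^{-s}.
\end{equation}
Then, uniformly in $n,J,\mathcal V$ and $T$, the following quantity is negligible:
\[
\frac1{|J|}\int_J\int_\R\bigg(\Big|\sum_{u\in\mathcal V}p_u\,\psi_s(y-\phi_u(x))\Big|-2^{\eta s}T\bigg)_+dy\,dx.
\]
\end{proposition}
\begin{proof}
Choose $d\geq1$ with $\eta(d+1)\geq2$. Put $q=d(d+1)$ and $q'=q/(q-1)$. Let $x_0$ be the left endpoint of $J$, and let $P_{\mathbf b(u)}$ be the Taylor polynomial of degree $d$ of $t\mapsto\phi_u(x_0+|J|t)$. By Cauchy's estimates the vectors $\mathbf b(u)$ are bounded, and the Taylor error on $[0,1]$ is at most $C2^{-2s}$. With an error of $C2^{-s}$ in $L^1(dy)$, we may therefore replace the sum by
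\[
G(t,y)=\sum_{u\in\mathcal V}p_u\,\psi_s(y-P_{\mathbf b(u)}(t)).
\]
Let $\Theta=\sum_{u\in\mathcal V}p_u\delta_{\mathbf b(u)}$. By \eqref{spread}, cubes of side $c2^{-s}$ have $\Theta$-mass at most $T2^{-s}$ if $c$ is small enough.

Let $g$ be bounded and compactly supported on $[0,1]\times\R$. Put
\[
h(t,\cdot)=\psi_s*g(t,\cdot),\qquad F(\mathbf b)=\int_0^1h(t,P_{\mathbf b}(t))\,dt,
\]
so that $\iint Gg=\int F\,d\Theta$. Take a fixed Schwartz function $W$ with compactly supported Fourier transform and $|W|\geq1$ at all the points $\mathbf b(u)$. The frequencies of $WF$ have size at most $C2^s$. So $|WF|^q$ is at most a constant times its convolution with $2^{s(d+1)}(1+2^s|\mathbf b|)^{-d-2}$. The convolution of this kernel with $\Theta$ is at most $CT2^{sd}$. Lemma \ref{averaging} now gives
\[
\Big|\iint Gg\Big|^q\leq\int|WF|^q\,d\Theta\leq CT2^{sd}\|WF\|_q^q\leq CT2^{\eta s/2}\|g\|_q^q.
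\]
By duality, $\|G\|_{q'}^{q'}\leq C(T2^{\eta s/2})^{q'-1}$. Hence
\[
\iint(|G|-2^{\eta s}T)_+\leq(2^{\eta s}T)^{1-q'}\|G\|_{q'}^{q'}\leq C2^{-\eta(q'-1)s/2}.\qedhere
\]
\end{proof}

\subsection{Crowding below the contraction scale}

\begin{definition}
Let $\nu$ be a probability measure on $\R$. An interval $J\in\mathcal D_s$ is \textit{$T$-crowded} if $\nu(J)>T2^{-s}$. We write $Z_s(\nu,T)$ for the total mass of the $T$-crowded intervals.
\end{definition}

The measure $\nu_{n,x}$ lives on $I$, and its typical atoms have mass about $2^{-Hn}$. So the best bound one can expect for the interval of $\mathcal D_s$ containing a typical atom is $\max\{2^{-s},2^{-Hn}\}$. For most $x$ this bound holds, up to a factor $2^{\eps s}$.

\begin{theorem}\label{crowding}
Suppose the reservoir is admissible and $H>\chi$. For every $\eps>0$ there are $C,c>0$ such that for all $s\geq1$ and $0\leq n\leq s/\chi$,
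\[
\int_IZ_s\big(\nu_{n,x},\,2^{(s-Hn)_++\eps s}\big)\,dx\leq C2^{-cs}.
\]
\end{theorem}
\begin{remark}
The proof rests on an exchange. Knowing the function $\phi_u$ to within $2^{-s}$ determines its first $m$ letters, for $m$ proportional to $s-\chi n$. Fixing those letters gains a factor $2^{-Hm}$ in probability. Shortening the word by $m$ letters worsens the crowding bound by at most $2^{\chi m}$. Since $H>\chi$ there is a net gain, which Proposition \ref{projection} carries from functions back to values.
\end{remark}
\begin{proof}[Proof of Theorem \ref{crowding}]
For $0\leq\gamma\leq1$ put
\[
E_\gamma(n,s)=\max\{\gamma(s-\chi n),\ s-Hn\}.
\]
Let $\mathsf P(\gamma)$ be the statement that, for every $\eps>0$, the integral $\int_IZ_s(\nu_{n,x},2^{E_\gamma(n,s)+\eps s})\,dx$ is negligible uniformly in $0\leq n\leq s/\chi$. We must prove $\mathsf P(0)$.

The statement $\mathsf P(1)$ follows from \eqref{R2} with $\eta=\eps/2$. Indeed, $E_1(n,s)=s-\chi n$, so a crowded interval has mass greater than $2^{-\chi n+\eps s}$. At least half of this mass comes from words that are not regular.

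Put $\sigma=1/(k\log(1/\lambda_0))$. We show that $\mathsf P(\gamma)$ implies $\mathsf P(\gamma')$, where
\[
\gamma'=\big(\gamma-\sigma(H-\chi)\big)_+.
\]
Finitely many applications then give $\mathsf P(0)$. Assume $\mathsf P(\gamma)$, fix a small $\eta>0$, and divide $I$ into intervals $J$ of length $2^{-\lceil\eta s\rceil}$.

\begin{enumerate}[(I)]
\item \textit{Nearby maps begin with the same letters.} Put
\[
m_0=\min\{n,\sigma(s-\chi n)\},\qquad m=\max\{0,\lfloor m_0-(k+2)\sigma\eta s\rfloor\}.
\]
Write each $u\in A^n$ as $u^-u^+$ with $u^-\in A^m$. Suppose $u\in\mathcal R(n,s,\eta)$ and $v^-\neq u^-$. Then $m>0$, so $\lambda_0^{km}=2^{-m/\sigma}\geq2^{-(s-\chi n)+(k+2)\eta s}$. By Corollary \ref{prefix},
\begin{equation}\label{far}
\sup_J|\phi_u-\phi_v|\geq c\,2^{-\chi n-\eta s}\lambda_0^{km}2^{-k\eta s}\geq c\,2^{-s+\eta s}>2^{-s}.
\end{equation}

\item \textit{The remaining letters are spread out.} Put $T_0=2^{E_\gamma(n-m,s)+\eta s}$ and
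\[
g(y)=Z_s(\nu_{n-m,y},T_0),\qquad g^*(x)=\sum_{z\in A^m}p_z\,g(\phi_z(x)).
\]
By $\mathsf P(\gamma)$ and Corollary \ref{transfer}, $\int_Ig^*$ is negligible. Choose $x_J\in J$ at which $g^*$ is at most its average over $J$. Let $\mathcal V_J$ consist of the $u\in\mathcal R(n,s,\eta)$ such that
\begin{itemize}
\item $p_{u^-}\leq2^{-Hm+\eta s}$, and
\item the interval of $\mathcal D_s$ containing $\phi_u(x_J)$ is not $T_0$-crowded for $\nu_{n-m,y}$, where $y=\phi_{u^-}(x_J)$.
\end{itemize}
The second condition fails with probability $g^*(x_J)$. Together with Fact \ref{typical}, this shows that $\sum_J|J|\sum_{u\notin\mathcal V_J}p_u$ is negligible.

Let $u,v\in\mathcal V_J$ with $\sup_J|\phi_u-\phi_v|\leq2^{-s}$. Then $v^-=u^-$ by \eqref{far}. Moreover, $\phi_v(x_J)$ lies in one of three intervals of $\mathcal D_s$ determined by $u$, and that interval is not $T_0$-crowded. So $\mathcal V_J$ satisfies \eqref{spread} with
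\[
T=3\cdot2^{-Hm+\eta s}\,T_0.
\]

\item \textit{The gain at one frequency.} We have
\[
E_\gamma(n-m,s)-Hm=\max\{\gamma(s-\chi n)-(H-\gamma\chi)m,\ s-Hn\}.
\]
Replacing $m$ by $m_0$ on the right changes it by at most $H((k+2)\sigma\eta s+1)$. If $m_0=\sigma(s-\chi n)$, the first entry is then at most $\gamma'(s-\chi n)$. If $m_0=n$, it equals $\gamma s-Hn$, which is at most the second entry. Thus $T\leq C2^{E_{\gamma'}(n,s)+C_1\eta s}$, with $C_1$ independent of $\eta$.

Apply Proposition \ref{projection} to each $\mathcal V_J$. The omitted words contribute a negligible amount in $L^1(dy\,dx)$. Since $\eta$ is arbitrary, for every $\eps>0$ we obtain
\begin{equation}\label{onefrequency}
\int_I\int_\R\big(|\psi_s*\nu_{n,x}|-2^{E_{\gamma'}(n,s)+\eps s}\big)_+\,dy\,dx\leq C2^{-cs}
\end{equation}
for all $s\geq1$ and $0\leq n\leq s/\chi$.

\item \textit{Summing the frequencies.} Let $0<\eps<1$ and $s_0=\lceil\max\{\chi n,\eps s\}\rceil\leq s$. Write
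\[
\varphi_s=\varphi_{s_0}+\sum_{s_0<j\leq s}\psi_j.
\]
By \eqref{R2}, the words of $\mathcal R(n,s,\eps)$ contribute at most $C2^{s_0-\chi n+\eps s}\leq C2^{2\eps s}$ to $|\varphi_{s_0}*\nu_{n,x}|$ at each point. The other words contribute a negligible amount in $L^1$. To each $\psi_j$ apply \eqref{onefrequency} at scale $j$, noting that $j\geq\eps s$ and $0\leq E_{\gamma'}(n,j)\leq E_{\gamma'}(n,s)$. It follows that, with $T_1=2^{E_{\gamma'}(n,s)+3\eps s}$, the function
\[
e_x=(|\varphi_s*\nu_{n,x}|-T_1)_+
\]
has negligible integral over $I\times\R$.

Take a Schwartz function $\zeta\geq0$ with $\zeta\geq1$ on $[-1,1]$ and Fourier support in $[-1,1]$. Put $\zeta_s(y)=2^s\zeta(2^sy)$, so that $\zeta_s=\zeta_s*\varphi_s$. At every point of an interval $J'\in\mathcal D_s$,
\[
2^s\nu_{n,x}(J')\leq\zeta_s*\nu_{n,x}\leq\|\zeta\|_1T_1+\zeta_s*e_x.
\]
If $J'$ is $2\|\zeta\|_1T_1$-crowded, this gives $\nu_{n,x}(J')\leq2\int_{J'}\zeta_s*e_x$. Therefore
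\[
Z_s(\nu_{n,x},2\|\zeta\|_1T_1)\leq2\|\zeta\|_1\|e_x\|_1.
\]
Integrating in $x$ proves $\mathsf P(\gamma')$, since $\eps$ is arbitrary.\qedhere
\end{enumerate}
\end{proof}

\section{Separation and decoding}\label{separation_section}

Theorem \ref{crowding} leaves a typical state with few close competitors. A little more precision removes them all. We show this first for one lane.

\begin{proposition}\label{onelane}
Suppose the reservoir is admissible, and let $\eps>0$. There are $C,c>0$ and sets $\mathcal U_n\subset A^n$ with the following property. Let $x=\phi_z(0)$, where $z$ is a random word of any fixed length at least $Cn$, and let $u\in A^n$ be an independent random word. With probability at least $1-C2^{-cn}$, we have $u\in\mathcal U_n$ and
\[
|\phi_u(x)-\phi_v(x)|>2^{-(\Lambda+\eps)n}\qquad\text{for all }v\in\mathcal U_n\setminus\{u\}.
\]
If $p$ is uniform and $H>\chi$, then $\mathcal U_n=A^n$.
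\end{proposition}
\begin{proof}
Put $\delta=2^{-(\Lambda+\eps)n}$ and $s=\lceil\Lambda n\rceil$, and let $\eta>0$ be small. For $1\leq j\leq n$ write $\mathcal R_j=\mathcal R(j,s,\eta)$, and define the set of competitors
\[
\mathcal C_j=\begin{cases}\mathcal R_j,&H\leq\chi,\\ \{v\in A^j:p_v\geq2^{-Hj-\eta s}\},&H>\chi.\end{cases}
\]
In both cases $\mathcal R_j\subset\mathcal C_j$. Let $\mathcal U_n$ consist of the words whose last $j$ letters form a member of $\mathcal C_j$ for every $j$. This is all of $A^n$ when $p$ is uniform and $H>\chi$. For $u'\in\mathcal R_j$ put
\[
\mathcal B_{u'}=\{y\in I:|\phi_{u'}(y)-\phi_{v'}(y)|\leq3\delta\text{ for some }v'\in\mathcal C_j\text{ with }v_1'\neq u_1'\}.
\]

Outside an event of negligible probability, all final segments of $u$ are regular, and so $u\in\mathcal U_n$. Suppose that, in addition, some $v\in\mathcal U_n\setminus\{u\}$ violates the conclusion. Let $u'\in\mathcal R_j$ be the part of $u$ that starts at its first disagreement with $v$. Then every point of $I$ within $\delta$ of the state of the lane just before $u'$ belongs to $\mathcal B_{u'}$.

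Let $m$ be the least integer with $2\lambda_1^m\leq\delta$. Then $m\asymp n$, and we require $z$ to have length at least $m$. If $z'$ denotes the $m$ letters preceding $u'$, all of $\phi_{z'}(I)$ is within $\delta$ of that state. For fixed $j$, the words $z'$ and $u'$ are independent. By a union bound over $j$, it suffices to show that
\begin{equation}\label{goal}
\sum_{u'\in\mathcal R_j}p_{u'}\,\mathbb P\big(\phi_{z'}(Y)\in\mathcal B_{u'}\big)
\end{equation}
is negligible uniformly in $j$. Here $z'\in A^m$ is random, and $Y\in I$ is an independent random point whose law we may choose.

\begin{enumerate}[(I)]
\item $H\leq\chi$. Give $Y$ the law $\mu$, so that $\phi_{z'}(Y)$ also has law $\mu$. The $3\delta$-neighborhood of $\phi_{u'}(I)$ is covered by $C2^{\eta s}$ intervals of length $2^{-\chi j}$. Since $D\chi=H$, \eqref{R1} and \eqref{R2} show that each of them meets $\phi_{v'}(I)$ for at most $2^{2\eta s}$ regular words $v'$. So at most $C2^{3\eta s}$ words contribute to $\mathcal B_{u'}$.

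For each of these words, Lemma \ref{remez}(a) gives $\sup_I|\phi_{u'}-\phi_{v'}|\geq c2^{-\chi n-\eta s}\geq c2^{\eps n/2}\delta$, if $\eta$ is small. By Lemma \ref{remez}(b), $\mathcal B_{u'}$ is covered by $C2^{3\eta s}$ intervals of length $\rho=C2^{-\eps n/(2k)}$. Apply Lemma \ref{deviation} with $D/4$ in place of its $\eta$ and with $T=\rho^{-D/4}$. We get
\[
\mu(\mathcal B_{u'})\leq C\rho^c+C2^{3\eta s}\rho^{D/2},
\]
which is negligible for small $\eta$.

\item $H>\chi$. Let $Y$ be uniform on $I$. We apply Corollary \ref{transfer} to $g=\sum_{u'\in\mathcal R_j}p_{u'}\mathbf 1_{\mathcal B_{u'}}$, at the scale $\max\{s,\lceil\chi m\rceil\}\asymp s$. It reduces \eqref{goal} to showing that $\sum_{u'\in\mathcal R_j}p_{u'}|\mathcal B_{u'}|$ is negligible. Put
\begin{align*}
M_{u'}(y)&=\#\{v'\in\mathcal C_j:|\phi_{u'}(y)-\phi_{v'}(y)|\leq2^{-s}\},\\
\mathcal E_{u'}&=\{y\in I:M_{u'}(y)>3\cdot2^{2\eta s}\}.
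\end{align*}
Let $T=2^{s-Hj+\eta s}$. If $y\in\mathcal E_{u'}$, then $\phi_{u'}(y)$ lies in an interval of $\mathcal D_s$ that is $T$-crowded for $\nu_{j,y}$, or in a neighbor of one. An uncrowded interval has less mass than a crowded one, so these intervals have total mass at most $3Z_s(\nu_{j,y},T)$. Since $s\geq Hj$, Theorem \ref{crowding} shows that $\sum_{u'}p_{u'}|\mathcal E_{u'}|$ is negligible.

Fix $u'\in\mathcal R_j$. For each $v'\in\mathcal C_j$ with $v_1'\neq u_1'$, put $\Delta=\phi_{u'}-\phi_{v'}$ and list the components $J$ of $\{y\in I:|\Delta(y)|\leq2^{-s}\}$. By analyticity the list is finite, and it covers $\mathcal B_{u'}$. If $\eta<1-\chi/H$, then $\sup_I|\Delta|\geq c2^{-\chi n-\eta s}>2^{-s}$. So $J\neq I$, and hence $\sup_J|\Delta|=2^{-s}$. Lemma \ref{remez}(b) gives
\begin{equation}\label{shrink}
|\{y\in J:|\Delta(y)|\leq3\delta\}|\leq C2^{-\eps n/k}|J|.
\end{equation}

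Consider first the listed intervals with $|J\cap\mathcal E_{u'}|\geq|J|/2$. Their union has measure at most $4|\mathcal E_{u'}|$, because a finite family of intervals has a subfamily with the same union that covers no point more than twice. The remaining intervals, counted with multiplicity, satisfy
\[
\sum|J|\leq2\int_{I\setminus\mathcal E_{u'}}M_{u'}(y)\,dy\leq12\cdot2^{2\eta s}.
\]
Applying \eqref{shrink} to them, we conclude that
\[
|\mathcal B_{u'}|\leq4|\mathcal E_{u'}|+C2^{2\eta s-\eps n/k}.
\]
For small $\eta$, the sum of these bounds with weights $p_{u'}$ is negligible.\qedhere
\end{enumerate}
\end{proof}

We return to the full reservoir. Given the history up to time $t_0$, a \textit{continuation} is a word $v\in A^{nN}$ supplied at times $t_0+1,\dots,t$, and $x^{(v)}(t)$ is the resulting state. Probabilities refer to the history and the actual continuation $u$ together.

\begin{theorem}\label{main}
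\mainstatement
\end{theorem}
\begin{proof}
For (a), let $\mathcal U$ consist of the words $v$ with $v[i]\in\mathcal U_n$ in every lane $i$. By time $t_0$ each lane has received at least $\lfloor t_0/N\rfloor$ letters. After enlarging $C$, Proposition \ref{onelane} applies to all lanes at once, with probability at least $1-CN2^{-cn}$. Distinct words differ in some lane, so (a) follows from \eqref{lanes}.

For (b), divide $\R^N$ into half-open cubes of a common side at least $2^{-(\Lambda-\eps)n}$. Fix the history, and let $\mathcal G$ be any set of continuations whose states lie in distinct cubes. We show that
\begin{equation}\label{cells}
\mathbb P(u\in\mathcal G)\leq CN2^{-cn}.
\end{equation}
This implies (b), since the words in that event occupy distinct cubes of side $2^{-(\Lambda-\eps)n}$. We may assume that $n$ is large.

If $\Lambda=H$, then $|\mathcal G|\leq(4\cdot2^{(H-\eps)n})^N$. By Fact \ref{typical} in each lane, $p_u\leq2^{-(H-\eps/2)nN}$ outside a set of probability $CN2^{-cn}$. These two bounds give \eqref{cells}.

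If $\Lambda=\chi$, put $m=\lfloor\eps n/(2\chi)\rfloor$ and condition on the last $n-m$ letters of every lane. Outside a set of probability $CN2^{-cn}$, each of these $N$ words maps $I$ to an interval of length at most $C2^{-\chi n+3\eps n/4}$. The state is then confined to $2^N$ cubes, whatever the first $m$ letters of the lanes may be. So the conditional probability of $\mathcal G$ is at most $(2\max_ap_a^m)^N$, and \eqref{cells} follows.
\end{proof}

\begin{remark}
Let $f=\tanh$, and let the symbols be fair bits $a=\pm1$. If $Y$ has law $\mu$ and $V=\alpha Y+\beta a$, then $\tanh V$ has law $\mu$. Hence $\mathbb EV^2\leq\alpha^2\mathbb EV^2+\beta^2$, and
\[
\chi\ln2=-\ln\alpha+2\,\mathbb E\ln\cosh V\leq-\ln\alpha+\frac{\beta^2}{1-\alpha^2}.
\]
So $H=1>\chi$ whenever $\beta^2<(1-\alpha^2)\ln(2\alpha)$. This is the example in the introduction.
\end{remark}

\subsection{Rounded states and outputs}

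Theorem \ref{main} compares inputs with a common history, but a decoder does not need to know that history. Two rounded snapshots suffice.

\begin{corollary}\label{shannon}
In the setting of Theorem \ref{main}, round each coordinate of $x(t_0)$ and $x(t)$ down to a multiple of $2^{-b}$. If $b\geq(\Lambda+\eps)n$, the $nN$ intervening symbols can be recovered from the two rounded states with error probability at most $CN2^{-cn}$. If $b\leq(\Lambda-\eps)n$, every decoder succeeds with probability at most $CN2^{-cn}$, even if it also knows the history.
\end{corollary}
\begin{proof}
Take $\mathcal U$ from Theorem \ref{main}(a) with $\eps/2$. Run each $v\in\mathcal U$ from the first rounded state, and accept it if the result is within $2\cdot2^{-b}$ of the second. The lane maps are $1$-Lipschitz. So $u$ is accepted if it lies in $\mathcal U$, and any accepted $v$ satisfies $|x^{(u)}(t)-x^{(v)}(t)|\leq4\cdot2^{-b}$. For large $n$ this forces $v=u$ on the event in (a). For the converse, fix the history and apply \eqref{cells} to the correctly decoded words.
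\end{proof}

If a snapshot is stored every $n$ round trips, each one serves two consecutive blocks, and the cost is $b/n+O(1/n)$ bits per symbol. When $H\geq\chi$ this can be made arbitrarily close to $H$. The decoder above is an exhaustive search, and we make no claim about efficient decoding.

There is also a lower bound for the linear output $y_v(t)=\sum_iw_ix_i^{(v)}(t)$, to set beside the upper bound of \cite{dimarco}.

\begin{corollary}
In the setting of Theorem \ref{main}, let the weights $w$ be uniform on $[-1,1]^N$ and independent of the input. There is a set $\mathcal G\subset A^{nN}$, depending on the history, such that with probability at least $1-C_N2^{-cn}$ we have $u\in\mathcal G$ and
\[
|y_u(t)-y_v(t)|\geq2^{-(\Lambda+\eps)nN}\qquad\text{for all }v\in\mathcal G\setminus\{u\}.
\]
Here $C_N$ may depend on $N$.
\end{corollary}
\begin{proof}
Use Theorem \ref{main}(a) with $\eps/2$, and put $\delta=2^{-(\Lambda+\eps/2)n}$. Let $\mathcal G$ consist of the words of $\mathcal U$ whose states are at least $\delta$ from those of all other words of $\mathcal U$. These states form a $\delta$-separated subset of $I^N$. Summing over dyadic distances, for $u\in\mathcal G$ we get
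\[
\sum_{v\in\mathcal G\setminus\{u\}}|x^{(u)}(t)-x^{(v)}(t)|^{-1}\leq C_N\,n\,\delta^{-N}.
\]
Also $\mathbb P(|w\cdot z|\leq\rho)\leq\rho/|z|$ for $z\in\R^N\setminus\{0\}$. Take $\rho=2^{-(\Lambda+\eps)nN}$ and sum over $v$.
\end{proof}

\subsection{Injectivity and linearity of $f$}\label{examples}

Injectivity of $f$ separates two states at the first time their inputs differ. It need not do so later, and \cite[Fact 4.4]{dimarco} should be read with this restriction. For example, with $N=1$ and $f=\tanh$, the real inputs $(0,0)$ and $(1,-\alpha\tanh(\beta)/\beta)$ both give $x(2)=0$.

Injectivity is not sufficient for digital inputs either. The following is the classical coincidence at the golden ratio.

\begin{fact}\label{golden}
Let $f(z)=z$, $N=1$ and $\alpha=(\sqrt5-1)/2$, and let the symbols be fair bits $\pm1$. After any history, every set of words of length $n$ with distinct states has probability at most $C2^{-cn}$.
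\end{fact}
\begin{proof}
Since $\alpha^2+\alpha=1$, the words $(1,1,-1)$ and $(-1,-1,1)$ induce the same map. Cut a random word into blocks of three letters. Outside a set of probability $C2^{-cn}$, at least $n/24$ blocks are of these two kinds. Such a word belongs to a class of at least $2^{n/24}$ equally likely words with a common state.
\end{proof}

In the coordinate $x/\beta$, the $\tanh$ reservoir tends to the linear one as $\beta\to0$. At the feedback gain of Fact \ref{golden}, no precision is enough for the linear reservoir. Yet for every sufficiently small $\beta>0$, the $\tanh$ reservoir needs only $1+\eps$ bits per symbol once $n$ is large. Thus an arbitrarily weak saturation restores the optimal rate, although the constants in Theorem \ref{main} depend on its strength.

Our proof uses the random history to avoid exceptional starting states, and it uses independence of the symbols throughout. In particular, it does not cover masked inputs in which one symbol is held for a whole round trip.

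\begin{question}
Does Theorem \ref{main}(a) hold for every stationary ergodic source when $N=1$, with $H$ the entropy rate and with a failure probability that merely tends to zero? What is the corresponding rate when all $N$ lanes receive masked copies of the same symbols?
\end{question}

\end{document}
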